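# Beyond Refined Mean Field for Heterogeneous Systems with Time-Varying Rates: How Much Memory Does It Take?

Claude

*Autonomous unpublished manuscript*

## Abstract

For a system of $n$ heterogeneous objects, the mean field approximation uses $O(n)$ ODE variables and has error $O(1/n)$. The refined approximation uses $O(n^2)$ variables and has error $O(1/n^2)$. Allmeier and Gast proved these bounds for constant rates, and suggested that $O(n^4)$ variables would give error $O(1/n^3)$. We study the best possible trade-off for deterministic methods that must follow bounded, time-varying rates over a fixed horizon. Errors are worst-case over pairwise interactions, with a fixed number (at least 27) of states per object.

We prove that no ODE with $o(n^2)$ variables has error $o(1/n)$, and that none with $O(n^2)$ variables has error $o(1/n^2)$. When memory is counted in bits and computation is free, we find the exact exponent of the memory needed for error $n^{-\alpha}$, for every $\alpha>1$. It equals $8/3$ for $\alpha=3$, equals $3$ for $\alpha=4$, and is $\sqrt{2\alpha}-1/2+o(1)$ for large $\alpha$. The same lower bounds hold for the number of ODE variables, where they are tight up to an additive 2 in the exponent.

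## 1 Introduction

Mean field methods replace a Markov chain with exponentially many states by a small system of ordinary differential equations (ODEs). For identical objects, the size of this system does not depend on the number $n$ of objects, even after refinement. For heterogeneous objects it does. Allmeier and Gast [1] approximate the probability that object $k$ is in state $s$ within $O(1/n)$ using $O(n)$ variables, and within $O(1/n^2)$ using $O(n^2)$ variables. They observe that the quadratic size already limits the refined method in practice, and that the next term of their expansion would involve $O(n^4)$ variables.

In this paper, we ask whether a different choice of variables could do better. The equations of [1] have a property shared by moment closures: the variables summarize the past, and their derivatives involve only the current rates. One can therefore change the rates and keep integrating. We consider all deterministic methods with this property, for pairwise interactions with bounded rates over a fixed horizon.

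Our main contribution is a lower bound for every such method, obtained from a model with 27 states per object. We match it, up to logarithmic factors, when memory is counted in bits. Table 1 shows the resulting exponents.

**Table 1.** Exponent of the memory used to reach worst-case error of order $n^{-\alpha}$.

| $\alpha$ | 2 | 3 | 4 | 5 | 10 | large |
|---|---|---|---|---|---|---|
| Expansion of [1] (variables) | 2 | 4 (suggested) | | | | |
| Cumulant truncation (variables) | 2 | 3 | 4 | 5 | 10 | $\alpha$ |
| **Optimum in bits, and lower bound on variables** | **2** | **8/3** | **3** | **19/6** | **35/8** | $\sqrt{2\alpha}-\frac12+o(1)$ |

There is thus no intermediate regime between the two approximations of [1]: improving the order of the mean field error at all costs $\Omega(n^2)$ variables. At higher orders, much less information is needed than the usual expansions retain. Our matching upper bound concerns memory only, and is not a fast algorithm.

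**Roadmap.** Section 2 discusses related work and Section 3 gives the model. The results are stated in Section 4. Section 5 constructs the example behind the lower bound, Section 6 contains the proofs, and Section 7 concludes. Two technical lemmas are in the appendix.

## 2 Related Work

**Refined mean field methods.** Refinements for homogeneous populations were developed in [2, 3] and extended to heterogeneous ones in [1]. Sridhar and Kar [4] study first-order approximations under heterogeneous interactions, and Ying [5] obtains second-order results in steady state. These works bound the error of particular approximations. We know of no earlier lower bound that covers all approximations of a given size for this model.

**Correlations and closures.** Lafuerza and Toral [6] close the moment equations of heterogeneous systems using an ansatz on the size of correlations. For exchangeable systems, rigorous estimates of correlations and cumulants appear in [7, 8]. Our cumulant estimate and Theorem 3(a) are of this known type. We prove the versions we need using interaction graphs, as in [9], and Good's formula for cumulants [10].

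**Widths and coverings.** The Borsuk–Ulam theorem is a standard tool for lower bounds on continuous encodings [11], and we combine it with Kashin's theorem [12]. Barthel and Lu [13] cover the set of time-dependent many-body evolutions by discretizing time, which is the idea of our Lemma 3. To reach the sharp exponent we also use Chen's iterated integrals [14], Maurey's sampling argument [15] with chaining, and the merging scheme of Bentley and Saxe [16].

## 3 The Heterogeneous Population Model

### 3.1 Interaction Model

There are $n$ objects with states $S_k(t)$ in a finite set $\mathcal S$, and a horizon $T>0$. The initial configuration is deterministic.

A *channel* $c$ consists of one or two objects, together with a source and a destination for their joint state. Firing $c$ in configuration $\omega$ moves these objects to the destination if they are at the source, and otherwise does nothing. We call the result $c\omega$. The weight $w_c$ is $1$ for one object and $1/n$ for two.

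A *rate table* $r$ assigns a number $r_c\in[0,1]$ to each of the $O(n^2)$ channels. Its generator is
$$G_rF(\omega)=\sum_c w_cr_c\,\big(F(c\omega)-F(\omega)\big).$$
This is the model of [1] with $d_{\max}=2$ and $\bar r=1$. Other values of $\bar r$ amount to changing $T$.

A *schedule* is a measurable map $t\mapsto r(t)$. Its *propagator* is the transition matrix of the resulting chain over the duration of the schedule.

### 3.2 Closures and Predictors

An *ODE closure with $D$ variables* is an equation $\dot z=f(t,z,r(t))$ in $\mathbb R^D$, where $z(0)$ is a function of the initial configuration. Its estimates are arbitrary functions of $(t,z(t))$. We require only that the solution exist, be unique on every interval $[0,t]$, and depend continuously on the schedule in the uniform norm. The equations of [1] have this form, with $z=x$ and $z=(x,v,w)$.

A *predictor with $D$ bits* works on a given division of $[0,T]$ into $m$ equal ticks, where $2\le m\le n^{O(1)}$. It is deterministic, sees the initial configuration at the start, and knows the time. During a tick it reads the schedule on that tick and may use unlimited computation and workspace. It then outputs its estimates and retains only $D$ bits. Our results hold for every such $m$.

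The *error* of either kind of method is the supremum of $|\text{estimate}-\mathbb P(S_k(t)=s)|$ over initial configurations, schedules, output times $t\le T$ and pairs $(k,s)$.

Rate changes are needed for the question to have content. With constant rates, a method could store the initial configuration and have the exact answer built into $f$.

### 3.3 Main Notations

We write $X_{k,s}$ for the indicator that object $k$ is in state $s$. Constants, including those in $O(\cdot)$ and $\asymp$, may depend on $|\mathcal S|$, on $T$, on the exponent bounding $m$, and on the integer $q$ below. They do not depend on $n$ or $K$. The notation $\tilde O$ also hides powers of $\log n$. Throughout, $n$ is sufficiently large.

## 4 Main Results

### 4.1 The Trade-off

We write the memory budget as $Kn^q$, where $q\ge1$ is a fixed integer and $K\in\{1,\dots,n\}$. Put
$$L_j=Kn^{q-1-j}\quad(1\le j<q),\qquad \Lambda=\prod_{j=1}^{q-1}\frac1{L_j}.$$
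Let $L=L_1$ if $q\ge2$, and $L=1$ if $q=1$. The error associated with this budget is
$$\varepsilon=n^{-q}\,\Lambda\,\frac{\sqrt{\min(L,n)}}{L}.\tag{1}$$
For example, $\varepsilon=1/n$ when $q=1$, and $\varepsilon=n^{-2}K^{-3/2}$ when $q=2$.

### 4.2 Lower Bound

**Theorem 1.** *Assume $|\mathcal S|\ge27$. There is $c>0$ such that every ODE closure with at most $cKn^q$ variables, and every predictor with at most $cKn^q$ bits, has error at least $c\varepsilon$. This holds already for schedules with $O(L)$ constant pieces.*

*Key ideas of the proof.* A first part of the schedule writes about $Kn^q$ numbers into the joint laws of groups of $q+1$ objects. A small memory must confuse two substantially different inputs. A second part of the schedule turns their difference into a difference in the law of one object. See Sections 5 and 6.2.

Taking $q=1$ and $K=n$ shows that $o(n^2)$ variables force error $\Omega(1/n)$. Taking $q=2$ and $K$ a large constant shows that $O(n^2)$ variables force error $\Omega(1/n^2)$. Both statements use only a bounded number of rate changes.

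### 4.3 Upper Bounds

**Theorem 2.** *For every finite $\mathcal S$, there is a predictor with $\tilde O(Kn^q)$ bits and error $O(\varepsilon\log n)$.*

*Key ideas of the proof.* Each factor of (1) has its own source. Storing the cumulants of at most $q$ objects gives $n^{-q}$. Storing iterated integrals of order $j$ on a grid of $L_j$ intervals, for each $j<q$, gives $\Lambda$. Two sampling steps give $L^{-1/2}$ and $\min(1,\sqrt{n/L})$. See Section 6.4.

**Theorem 3.** *For every finite $\mathcal S$, there are ODE closures with*

*(a) $O(n^q)$ variables and error $O(n^{-q})$;*

*(b) $O(Kn^{q+2})$ variables and error $O(\varepsilon)$.*

Part (a) with $q=1,2$ shows that the sizes and error orders of [1] remain achievable with time-varying rates. By Theorem 1, both orders are optimal for their size.

### 4.4 Memory Needed for a Given Accuracy

For $\beta\ge1$ and $q=\lfloor\beta\rfloor$, define
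$$a(\beta)=\begin{cases}1&q=1,\\ \frac32\beta-1&q=2,\\ q\beta-\binom q2-\frac32&q\ge3,\end{cases}\qquad\qquad \beta^*(\alpha)=\min\{\beta\ge1:a(\beta)\ge\alpha\}.$$

**Corollary.** *Fix $\alpha>1$ and $|\mathcal S|\ge27$. The least number of bits of a predictor with error at most $n^{-\alpha}$ is $n^{\beta^*(\alpha)+o(1)}$. The least number of variables of an ODE closure with that error lies between $n^{\beta^*(\alpha)-o(1)}$ and $n^{\beta^*(\alpha)+2+o(1)}$. As $\alpha\to\infty$, $\beta^*(\alpha)=\sqrt{2\alpha}-\frac12+o(1)$.*

*Proof.* With $K=\lceil n^{\beta-q}\rceil$, equation (1) gives $\varepsilon\asymp n^{-a(\beta)}$. We have $a(\beta)<\alpha$ for $\beta<\beta^*$ and $a(\beta)>\alpha$ for $\beta>\beta^*$, so Theorems 1–3 give the first two claims. The last follows from $a(\beta)=\beta(\beta+1)/2+O(1)$. ∎

## 5 An Example: the Relay Model

### 5.1 Model and Exact Solution

Let $N$ be the largest power of two that is at most $n/(q+1)$. Form layers $0,\dots,q$ of $N$ objects, each indexed by $\{0,\dots,N-1\}$. The remaining objects are idle.

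An object has three registers $(\xi,\sigma,\tau)\in\{-1,0,1\}^3$. Initially all registers are zero, except that $\sigma=\tau=1$ in layer $q$. Let $t_0=T/6$. The rates vanish outside three phases.

- **Draw**, on $[0,t_0]$. Each register $\xi$ that equals $0$ jumps to $+1$ and to $-1$ at rate 1 each.
- **Write**, on $[t_0,2t_0]$. For $k$ in layer $l-1$ and $i$ in layer $l$, the register $\sigma_k$ is set to $\pm\xi_i\sigma_i$ at rate $(1\pm U^l_{ki}(t))/(2n)$. Here $U^l_{ki}(t)\in[-1,1]$, and $t$ is measured from the start of the phase. In layer $q$, the register $\sigma$ is set to $0$ at rate $N/n$.
- **Read**, on $[4t_0,5t_0]$. The same rules act on $\tau$, with constant weights $V^l_{ki}\in[-1,1]$.

For $k$ in layer 0 and $\mathbf i=(i_1,\dots,i_q)$, define
$$\mathcal I_{k,\mathbf i}=\int_{0<t_q<\dots<t_1<t_0}U^1_{ki_1}(t_1)\,U^2_{i_1i_2}(t_2)\cdots U^q_{i_{q-1}i_q}(t_q)\,dt.$$

**Lemma 1.** *There is $\gamma\asymp1$, independent of $U$ and $V$, such that at time $T$*
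$$\mathbb E[\sigma_k\tau_k]=\gamma\,n^{-2q}\sum_{\mathbf i}\mathcal I_{k,\mathbf i}\,V^1_{ki_1}V^2_{i_1i_2}\cdots V^q_{i_{q-1}i_q}.$$

*Proof.* During the write phase, let $y_i(t)=e^{tN/n}\,\mathbb E[\sigma_i(t)\mid\xi]$. Then $y_i=1$ in layer $q$, and
$$\dot y_j=\frac1n\sum_iU^l_{ji}\,\xi_i\,y_i\qquad\text{for $j$ in layer $l-1$.}$$
At the end of the phase, therefore,
$$\mathbb E[\sigma_k\mid\xi]=e^{-t_0N/n}\,n^{-q}\sum_{\mathbf i}\mathcal I_{k,\mathbf i}\,\xi_{i_1}\cdots\xi_{i_q}.$$
The same formula holds for $\tau_k$ with the weights $V$. Given $\xi$, the two registers are independent. The products $\xi_{i_1}\cdots\xi_{i_q}$ are orthogonal, with second moment $(1-e^{-2t_0})^q$. The claim follows with $\gamma=e^{-2t_0N/n}(1-e^{-2t_0})^q\,t_0^q/q!$. ∎

### 5.2 Writing into the Correlations

Layers $2,\dots,q$ will serve as an address. They record *when* the interaction between layers 0 and 1 took place.

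**Lemma 2.** *There are an integer $M\ge cKn^q$, an orthogonal $M\times M$ matrix $\mathcal H$, and write phases with $O(L)$ constant pieces that depend continuously on $\theta\in[-1,1]^M$, with the following property. For any $\theta,\theta'$, there are a read phase and an object $k$ such that*
$$\big|\mathbb E_\theta[\sigma_k\tau_k]-\mathbb E_{\theta'}[\sigma_k\tau_k]\big|\ \ge\ c\,\varepsilon\,\frac{\|\mathcal H(\theta-\theta')\|_1}{M}.$$

*Proof.* Write $\delta=\theta-\theta'$. For $q=1$, take $M=N^2$, $\mathcal H=\mathrm{Id}$, $U^1_{ki}=\theta_{ki}$ and $V^1_{ki}=\operatorname{sign}\delta_{ki}$. Apply Lemma 1 to the row $k$ of $\delta$ with the largest $\ell_1$ norm.

Now let $q\ge2$, and let $K'$ be the largest power of two that is at most $\min(K,N)$.

*Addresses.* Divide $[0,t_0]$ into $K'$ equal intervals of level $q$. For $l=q-1,\dots,2$, divide the middle third of each interval of level $l+1$ into $N$ equal intervals of level $l$. Intervals of level $l$ have length $\ell_l\asymp1/L_{l-1}$.

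Number siblings from 0, and let $a(J)$ be the number of interval $J$. An interval of level 2 has an address $\mathbf a=(a_2,\dots,a_q)$, formed by its number and those of its ancestors. Index $\theta$ by $(k,i_1,\mathbf a)$, so that $M=K'N^q$.

*Writing.* Let $H_{ia}=(-1)^{\langle i,a\rangle}$ be the $N\times N$ Hadamard matrix, where $\langle i,a\rangle$ is the scalar product of the binary expansions. Let $g_J$ equal $1$ on the first third of $J$, $-1$ on its last third, and $0$ elsewhere. For $l\ge2$, set
$$U^l_{ji}(t)=\sum_{J\text{ of level }l}H_{i,a(J)}\,g_J(t).$$
Set $U^1_{ki}=\theta_{k,i,\mathbf a}$ on the middle third of the interval with address $\mathbf a$, and $U^1_{ki}=0$ elsewhere.

The primitive of $g_J$ vanishes outside $J$ and equals $|J|/3$ on its middle third. Integrating successively in $t_q,\dots,t_1$ therefore gives
$$\mathcal I_{k,\mathbf i}=b\sum_{\mathbf a}\theta_{k,i_1,\mathbf a}\prod_{l=2}^qH_{i_la_l},\qquad b=\frac{\ell_2}3\prod_{l=2}^q\frac{\ell_l}3\asymp\frac\Lambda L.$$

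*Reading.* Fix $k$ and $a_3,\dots,a_q$. Take $V^1=1$, and $V^l_{ji}=H_{ia_l}$ for $l\ge3$. By orthogonality of the columns of $H$, summing over $i_3,\dots,i_q$ selects these digits and contributes a factor $N^{q-2}$. With the appropriate signs $V^2_{i_1i_2}$, Lemma 1 gives the difference
$$\gamma\,b\,n^{-2q}N^{q}\cdot\frac1{N^2}\sum_{i_1,i_2}\Big|\sum_{a_2}H_{i_2a_2}\,\delta_{k,i_1,\mathbf a}\Big|.\tag2$$

The digit $a_2$ takes $d$ values, where $d=K'$ if $q=2$ and $d=N$ otherwise. In both cases $d\asymp\min(L,n)$. For $a_2<d$, the entry $H_{i_2a_2}$ depends only on $i_2\bmod d$. Let $\mathcal H$ apply the orthogonal matrix $d^{-1/2}(H_{ia})_{i,a<d}$ in the coordinate $a_2$. The average of (2) over $k,a_3,\dots,a_q$ is then
$$\gamma\,b\,n^{-2q}N^q\,\sqrt d\;\frac{\|\mathcal H\delta\|_1}M\ \asymp\ \varepsilon\,\frac{\|\mathcal H\delta\|_1}M.$$
Some choice attains at least this average. ∎

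## 6 Proofs

### 6.1 Notation

We will sometimes run a fixed number $R$ of independent copies of the system under the same schedule. Generators and propagators then refer to this joint system.

A *word* is a product of a bounded number of factors, each of which is a generator $G_r$ or a propagator of duration at most $T$. An operator is $\mathcal W(\eta)$ if it belongs to $C\eta$ times the closed convex hull of the words and their negatives. Here $C$ and the length of the words are constants. These bounds add under sums and multiply under products.

A *test* is a function $u=PX_{k,s}$, where $P$ is a propagator of duration at most $T$ for one copy.

For a set $B$ of objects and $\mathbf s\in\mathcal S^B$, let $\kappa_{B,\mathbf s}$ be the joint cumulant of $(X_{i,s_i})_{i\in B}$. Given probability vectors $x_1,\dots,x_n$ on $\mathcal S$, define a function and a signed measure by
$$\chi_{B,\mathbf s}=\prod_{i\in B}(X_{i,s_i}-x_{i,s_i}),\qquad \nu_{B,\mathbf s}=\bigotimes_{i\in B}(e_{s_i}-x_i)\otimes\bigotimes_{i\notin B}x_i,$$
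where $e_s$ is the point mass at $s$.

### 6.2 Proof of Theorem 1 (Lower Bound)

Use the schedules of Lemma 2, and suppose that $D<M/2$. We will find $\theta,\theta'$ that leave the method in the same state before the read phase and satisfy $\|\mathcal H(\theta-\theta')\|_1\ge cM$.

This suffices. After the read phase supplied by Lemma 2, the two runs give the same estimates, whereas their values of $\mathbb E[\sigma_k\tau_k]$ differ by $\Omega(\varepsilon)$. This expectation is a signed sum of at most 27 state probabilities of object $k$, so some estimate is wrong by $\Omega(\varepsilon)$.

*Predictors.* Some tick ends in $[T/3,2T/3]$. The memory at that time divides $[-1,1]^M$ into at most $2^D$ classes. A ball of radius $M/(4e)$ for the norm $\|\mathcal H\cdot\|_1$ has volume $(M/2e)^M/M!\le2^{-M}$. Hence $2^D$ such balls cannot cover the cube, and some class contains two points at distance more than $M/(4e)$.

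*Closures.* Kashin's theorem [12] gives an absolute constant $c_0\in(0,1]$ and a subspace $Y\subseteq\mathbb R^M$ of codimension at most $M/4$ on which $\|y\|_1\ge c_0\sqrt M\|y\|_2$.

For $y\in Y$ with $\|y\|_2=\sqrt M$, obtain $\theta(y)$ by clipping each coordinate of $y$ to $[-1,1]$. Coordinates of modulus above $2/c_0$ contribute at most $c_0M/2$ to $\|y\|_1$. The others contribute at least $c_0M/2$, and clipping multiplies each of them by at least $c_0/2$. Thus $\|\theta(y)\|_1\ge c_0^2M/4$.

Let $z_\theta$ be the state of the closure at time $T/3$. The map
$$y\mapsto\big(z_{\theta(y)}-z_{-\theta(y)},\ \operatorname{proj}_{Y^\perp}\mathcal H\theta(y)\big)$$
is continuous and odd, and its target has dimension less than $\dim Y$. By the Borsuk–Ulam theorem it has a zero. At this zero, $\theta=\theta(y)$ and $\theta'=-\theta$ give the same state, and $\mathcal H\theta\in Y$. Therefore
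$$\|\mathcal H\theta\|_1\ge c_0\sqrt M\,\|\theta\|_2\ge c_0\|\theta\|_1\ge c_0^3M/4.\qquad∎$$

### 6.3 Comparison of Propagators

The *$g$-rounding* of a rate table rounds its entries down to multiples of $1/g$. The $g$-rounding of a schedule cuts it into $g$ equal slots and uses, on each slot, the $g$-rounding of the average table.

**Lemma 3.** *A $g$-rounding changes a generator or a propagator by $\mathcal W(1/g)$. Consequently, every word of a given length differs by $\mathcal W(1/g)$ from one of $\exp O(n^2g\log 2g)$ fixed words.*

*Proof.* If $r'$ is the rounding of $r$, then $g(r-r')$ is a rate table. Hence $G_r-G_{r'}=\mathcal W(1/g)$.

On a slot $J$, we have $P_J=\mathrm{Id}+\int_JG_{r(t)}\,dt+\mathcal W(g^{-2})$, so rounding changes $P_J$ by $\mathcal W(g^{-2})$. Now use the telescoping identity
$$P-\tilde P=\sum_JP_{<J}\,(P_J-\tilde P_J)\,\tilde P_{>J},\tag3$$
where the outer factors cover the times before and after $J$. For the last claim, extend each schedule by zero rates to duration $T$ and round each factor. ∎

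Consider a schedule of duration $h\le T$. For $1\le j<q$, divide it into $L_j$ intervals of length $h_j=h/L_j$, called *$j$-intervals*. These partitions are nested. Let $P_I(\lambda)$ be the propagator on $I$ when all rates are multiplied by $\lambda\in[0,1]$. Let $P_I^B(\lambda)$ be its analogue on $\mathcal S^B$ when only the channels inside $B$ are kept.

The *signature* of the schedule lists the Taylor coefficients of $P^B_I$ at $0$ up to order $j$, for all $j<q$, all $j$-intervals $I$ and all $B$ with $|B|\le j+1$. It consists of $O(\sum_jL_jn^{j+1})=O(Kn^q)$ numbers.

**Lemma 4.** *If two schedules of duration $h$ have the same signature, then $P-\tilde P=\mathcal W(h\Lambda)$, for any fixed number of copies.*

*Proof.* If $q=1$, both propagators are $\mathrm{Id}+\mathcal W(h)$. Assume $q\ge2$, and put $\Delta_I=P_I-\tilde P_I$.

*Step 1: on a $j$-interval, $\Delta_I^{(i)}(0)=0$ for $i\le j$.* For one copy, expand $P_I(\lambda)$ into time-ordered integrals indexed by sequences of channels. Let $\Gamma_B(\lambda)$ collect the nonempty sequences whose channels form a connected graph with vertex set exactly $B$. It has order at least $|B|-1$ in $\lambda$.

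Channels on disjoint sets commute, and summing over interleavings factorizes the time integrals. Hence, for every set $A$ of objects,
$$P_I^A=\sum_{\{B_1,\dots,B_p\}\text{ disjoint subsets of }A}\Gamma_{B_1}\cdots\Gamma_{B_p}.$$
By induction on $|B|$, the signature determines $\Gamma_B$ modulo $\lambda^{j+1}$ for $|B|\le j+1$. Larger sets contribute nothing at this order. So the signature determines $P_I$ modulo $\lambda^{j+1}$, and therefore also its tensor powers.

*Step 2: induction over the grids.* Let $\pi_j=h_1\cdots h_j$. We claim that on every $j$-interval, for each fixed $i\ge0$ and all $\lambda\in[0,1]$,
$$\Delta_I^{(i)}(\lambda)=\mathcal W\big(\pi_j\,h_j^{\max(i-j,1)}\big).\tag4$$
It suffices to treat $i>j$. Indeed, for $i\le j$, Step 1 and Taylor's formula express $\Delta_I^{(i)}$ as an integral of $\Delta_I^{(j+1)}$ with bounded weight.

Duhamel's formula gives $P_I^{(i)}(\lambda)=\mathcal W(|I|^i)$ on any interval $I$. This proves (4) for $j=1$.

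Now let $I$ be a $(j+1)$-interval and $i>j+1$. Apply (3) to its $h_{j+1}/h_j$ subintervals and differentiate $i$ times. The terms in which $b$ derivatives fall on the middle factor sum to $\mathcal W(\eta)$, where
$$\eta=\frac{h_{j+1}}{h_j}\,h_{j+1}^{i-b}\,\pi_j\,h_j^{\max(b-j,1)}=\pi_{j+1}\,h_{j+1}^{i-b}\,h_j^{\max(b-j-1,0)}=O\big(\pi_{j+1}h_{j+1}^{i-j-1}\big).$$
This proves (4).

Finally, apply (3) to the $(q-1)$-intervals and use (4) with $i=0$ and $\lambda=1$. We obtain $P-\tilde P=\mathcal W(h\pi_{q-1})=\mathcal W(h\Lambda)$. ∎

### 6.4 Proof of Theorem 2 (Predictors)

We first compress one block of time.

**Lemma 5.** *Fix an initial configuration, a schedule on $[0,t]$, and $h$ with $T/m\le h\le T-t$. The schedules on $[t,t+h]$ can be divided into $\exp\tilde O(Kn^q)$ classes with the following property. If two schedules in one class give laws $\mu,\tilde\mu$ at time $t+h$, then $|\mu u-\tilde\mu u|=O(h\varepsilon)$ for every test $u$.*

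*Proof.* Choose an even constant $Q>q$ with $n^{-Q/2}=O(h\varepsilon)$. Put
$$\rho=h\Lambda n^{-q}L^{-1/2},\qquad\eta=\min(1,\sqrt{n/L}),\qquad\text{so that }\rho\eta=h\varepsilon.$$
Replace each schedule by its $g$-rounding, where $g=Ln^Q$. By Lemma 3 and Lemma A.1(b) with $B=\emptyset$, this changes $\mu u$ by $O(n^{-Q})$. We divide the rounded schedules in three steps.

*Step 1: signatures.* For a rounded schedule, a signature entry of order $i$ is an integer multiple of $h^i/(i!\,n^ig^{2i})$ and is $O(h^i)$. It thus takes $n^{O(1)}$ values. Grouping by signature costs $O(Kn^q\log n)$ bits.

*Step 2: cumulants.* Fix a representative of each class, and use $R=Q$ copies. Consider the array with entries $n^q\Psi_{B,\mathbf s}(W)$, where $\Psi$ is given by Lemma A.1(a). Its rows are the words $W$ of a sufficiently large fixed length. Its columns are the pairs $(B,\mathbf s)$ with $q<|B|\le Q$. By Lemmas A.1(a) and 3, it satisfies the assumptions of Lemma A.2.

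Multiply the conclusion of Lemma 4 on the left by the propagator on $[0,t]$. This shows that the vector of these cumulants differs from that of the representative by an element of $Ch\Lambda n^{-q}$ times the closed symmetric convex hull of the rows.

If $L>1$, subdivide the class using Lemma A.2 at precision $L^{-1/2}$. This costs $\tilde O(n^2L)=\tilde O(Kn^q)$ bits. If $L=1$, no subdivision is needed. In either case, these cumulants now vary by $O(\rho)$ within a class.

Subdivide further so that all cumulants with $|B|\le q$ vary by at most $n^{-Q}$. This costs $O(n^q\log n)$ bits.

In each resulting class choose a new representative, and let $x$ be its one-object marginals at time $t+h$. For $|B|<Q$, the moment $\mu\chi_{B,\mathbf s}$ is a fixed polynomial in the cumulants and $x$. It therefore varies by $O(\rho)$ within the class.

*Step 3: tests.* Fix $(k,s)$. Consider the array with entries
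$$n^{|B\setminus\{k\}|}\,\nu_{B,\mathbf s}PX_{k,s}.$$
Its rows are the pairs $(B,\mathbf s)$ with $|B|<Q$, and its columns are the propagators $P$. By Lemmas A.1(b) and 3, it satisfies the assumptions of Lemma A.2.

We have $\sum_{|B|<Q,\mathbf s}n^{-|B\setminus\{k\}|}=O(1)$. Hence the function
$$P\mapsto\sum_{|B|<Q,\ \mathbf s}(\mu\chi_{B,\mathbf s})\,(\nu_{B,\mathbf s}PX_{k,s})\tag5$$
differs from that of the representative by an element of $C\rho$ times the symmetric convex hull of the rows.

If $L>n$, subdivide using Lemma A.2 at precision $\eta$, once for each $(k,s)$. The total cost is $\tilde O(n\cdot n^2/\eta^2)=\tilde O(Kn^q)$ bits. If $L\le n$, then $\eta=1$ and no subdivision is needed.

Now (5) varies by $O(\rho\eta)$ within a class. By Lemma A.1(c), it equals $\mu PX_{k,s}$ up to $O(n^{-Q/2})$. ∎

*Proof of Theorem 2.* The predictor stores the initial configuration and a surrogate for the past schedule. It outputs the exact marginals of the surrogate.

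After $i$ ticks, the surrogate consists of blocks whose lengths in ticks are the powers of two in the binary expansion of $i$, in decreasing order. Each block is a class representative from Lemma 5, taken relative to the blocks before it. There are $O(\log n)$ blocks, so their indices occupy $\tilde O(Kn^q)$ bits.

At tick $i$, let $2^{v(i)}$ be the largest power of two dividing $i$. Append the true schedule of this tick to the surrogate. Then replace the last $2^{v(i)}$ ticks by the representative of their class. Earlier blocks are unchanged.

Let $r^{(i)}$ be the surrogate after $i$ ticks, followed by the true schedule. Then $r^{(0)}$ is the true schedule, and $r^{(i-1)}$ and $r^{(i)}$ differ by one replacement. By Lemma 5, their marginals from the end of tick $i$ onward differ by $O(2^{v(i)}\varepsilon/m)$. Since $\sum_{i\le m}2^{v(i)}\le m(1+\log_2m)$, the error is $O(\varepsilon\log n)$. ∎

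### 6.5 Proof of Theorem 3 (Closures)

(a) Take as variables the joint probabilities of at most $q$ objects. Each derivative is a linear combination of joint probabilities of at most $q+1$ objects, with coefficients of total modulus $O(1)$.

Replace each probability of $q+1$ objects by the polynomial in lower-order probabilities obtained by setting its cumulant to zero. Clip the arguments to $[0,1]$. The resulting vector field is $O(1)$-Lipschitz in the supremum norm. By Lemma A.1(a), the true probabilities satisfy this equation up to $O(n^{-q})$. Grönwall's lemma gives the claim.

(b) Store the initial configuration and the signature on $[0,T]$. The Taylor coefficients $Y_i$ of $P^B_I$ are computed by
$$\dot Y_i=\mathbf 1_{t\in I}\,Y_{i-1}\,G^B_{r(t)},\qquad Y_0=\mathrm{Id},\qquad Y_i(0)=0\quad(i\ge1),$$
where $G^B$ keeps the channels inside $B$.

At time $t$, the variables form the signature of the schedule switched off after $t$. Output the exact marginals of any schedule on $[0,t]$ that gives the same variables. By Lemma 4 and Lemma A.1(b) with $B=\emptyset$, the error is $O(\Lambda)$.

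Apply this construction with $q+2$ in place of $q$. It uses $O(Kn^{q+2})$ variables and has error $O(\Lambda K^{-2}n^{1-2q})=O(\varepsilon)$. ∎

## 7 Conclusion

For deterministic methods that follow time-varying pairwise rates, the quadratic size of the refined mean field approximation is necessary in the worst case, and $1/n^2$ is the best error order at that size. Equation (1) gives the whole trade-off in bits, up to logarithmic factors.

For ODE closures beyond second order, we have not determined the exact exponent. For error $O(1/n^3)$, it lies between $8/3$ and $3$. We also do not know whether the optimal memory is compatible with fast computation. The lower bound does not address randomized methods, or models with special structure such as the cache and load-balancing examples of [1].

## A Technical Lemmas

### A.1 Bounds on Correlations and Tests

In this lemma, constants may also depend on $R$, $Q$, $|B|$ and the length of the word.

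**Lemma A.1.**

*(a) Fix an initial configuration, and let $2\le|B|\le R$. There is a linear functional $\Psi_{B,\mathbf s}$ on operators of the $R$-copy system that maps each propagator to the final value of $\kappa_{B,\mathbf s}$. It satisfies $\Psi_{B,\mathbf s}(W)=O(n^{1-|B|})$ for every word $W$.*

*(b) For every word $W$ of the one-copy system, $\nu_{B,\mathbf s}WX_{k,s}=O(n^{-|B\setminus\{k\}|})$, uniformly in $x$.*

*(c) Let $Q$ be even, let $\mu$ be the law of the system at a time at most $T$, and let $x$ be within $n^{-Q}$ of its one-object marginals. Then every test $u$ satisfies*
$$\mu u=\sum_{|B|<Q,\ \mathbf s}(\mu\chi_{B,\mathbf s})(\nu_{B,\mathbf s}u)+O(n^{-Q/2}).$$

*Proof.* **Graphical construction.** On a bounded time interval, place Poisson points $(t,c)$ with intensity $Rw_c$. Independently, give each point a uniform label in $\{1,\dots,R\}$ and accept it with probability $r_c(t)$. An accepted point fires $c$ in the copy given by its label.

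Explore backward from a nonempty set $A_0$ of objects, ignoring labels and acceptance. A point is *relevant* if it touches the currently explored set, and its objects are then added to that set. It is a *collision* if it has two objects and both were already explored. Let $A$ be the final explored set. Let $Z\ge|A|$ be $|A_0|$ plus the number of relevant points.

The relevant points divide $A$ into connected components. Only a collision can merge two components. Given the points, the acceptances and the initial configuration, the final states of $i\in A_0$ depend only on the labels in its component.

During the exploration, relevant points arrive at rate $O(Z)$ and collisions at rate $O(Z^2/n)$. Thus $f_{p,j}=\mathbb E[Z^p\mathbf 1_{\text{at least $j$ collisions}}]$, as a function of the explored duration, satisfies
$$f_{p,j}'\le Cf_{p,j}+Cn^{-1}f_{p+2,j-1},$$
where the last term is absent for $j=0$. Grönwall's lemma and induction on $j$ give
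$$f_{p,j}=O\big(|A_0|^{p+2j}\,n^{-j}\big).\tag6$$

**Extension to words.** Let $F$ depend only on the objects in $A_0$, and let $\nu$ be a signed initial measure. Given the points and acceptances, average the final value of $F$ over the labels and integrate it against $\nu$. Suppose that the result always has modulus at most $C\mathbf 1_{\mathcal E}$, where the event $\mathcal E$ depends only on the points. Then every word of length $p$ satisfies
$$|\nu WF|\le C\,\mathbb E\big[(2Z)^p\,\mathbf 1_{\mathcal E}\big].\tag7$$

To see this, write each generator in $W$ as $\partial_\lambda e^{\lambda G_r}$ at $\lambda=0$, with a separate parameter for each. Before differentiation, the product is the propagator of a schedule of duration at most $p\max(T,1)$. Given the points, its contribution is multi-affine in the acceptance probabilities of at most $Z$ points. Differentiation produces at most $Z^p$ terms, each bounded by $2^pC\mathbf 1_{\mathcal E}$. By (6), we may differentiate under the expectation.

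**(a)** Let $b=|B|$, let $\zeta$ be a primitive $b$-th root of unity, and set
$$F=\frac1b\prod_{i\in B}\ \sum_{a=1}^b\zeta^aX^{(a)}_{i,s_i},$$
where the superscript denotes the copy. The joint cumulant of any nonempty proper subfamily of these sums is zero. That of the whole family is $b\kappa_{B,\mathbf s}$. Hence $\mathbb EF=\kappa_{B,\mathbf s}$, which is Good's formula. Define $\Psi_{B,\mathbf s}(W)=\operatorname{Re}\nu WF$, where $\nu$ starts all copies in the given configuration.

Explore from $A_0=B$. Suppose that a component contains $b'$ elements of $B$, with $0<b'<b$. Shifting the labels $1,\dots,b$ cyclically in this component preserves their law and multiplies $F$ by $\zeta^{b'}\ne1$. The label average of $F$ is then zero. So it vanishes unless there are at least $b-1$ collisions. Apply (7) and (6).

**(b)** Explore from $\{k\}$. Given the points and acceptances, the final state of $k$ depends only on the initial states in $A$. The integral against $\nu_{B,\mathbf s}$ is therefore bounded by $2^{|B|}\mathbf 1_{B\subseteq A}$.

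Put $b=|B\setminus\{k\}|$. The law of the points is invariant under permutations of the objects, so
$$\mathbb E[Z^p\mathbf 1_{B\subseteq A}]\le\mathbb E[Z^{p+b}]\Big/\binom{n-1}b=O(n^{-b}).$$
Apply (7).

**(c)** Let $B\subseteq A_0$ with $|B|=Q$. Let $F$ be a function of the objects in $A_0\setminus B$ with $|F|\le1$. We first show that
$$\mu(\chi_{B,\mathbf s}F)=O\big(|A_0|^Qn^{-Q/2}\big).\tag8$$
At a cost of $O(n^{-Q})$, we may take $x$ to be the exact marginals. Use a copy labelled $0$ and one further copy for each $i\in B$. The left side of (8) is then the expectation of
$$F^{(0)}\prod_{i\in B}\big(X^{(0)}_{i,s_i}-X^{(i)}_{i,s_i}\big).$$
If some $i\in B$ is the only element of $A_0$ in its component, exchanging the labels $0$ and $i$ there reverses the sign. If there is no such $i$, there are at least $Q/2$ collisions. Thus (6) gives (8).

Next, let $u$ be a function of the objects in $A_0$ with $|u|\le1$. Expanding $\bigotimes_i\big(x_i+(e_{\omega_i}-x_i)\big)$ gives the identity
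$$u=\sum_{B\subseteq A_0,\ \mathbf s}\chi_{B,\mathbf s}\,(\nu_{B,\mathbf s}u).$$
Group the terms with $|B|\ge Q$ according to the set $B'$ of the $Q$ smallest elements of $B$. Their sum is $\sum_{B',\mathbf s}\chi_{B',\mathbf s}F_{B',\mathbf s}$, where $F_{B',\mathbf s}(\omega)$ is the integral of $u$ against
$$\bigotimes_{i\in B'}(e_{s_i}-x_i)\ \otimes\bigotimes_{i<\max B',\ i\notin B'}x_i\ \otimes\bigotimes_{i>\max B'}e_{\omega_i}.$$
This function is bounded by $2^Q$ and depends only on $A_0\setminus B'$. By (8), the terms with $|B|\ge Q$ have total $\mu$-expectation $O(|A_0|^{2Q}n^{-Q/2})$.

Finally, by its own graphical construction, a test is a mixture of such functions. In this mixture $\mathbb E|A_0|^{2Q}=O(1)$, by (6). Averaging proves (c). ∎

### A.2 Covering a Convex Hull

**Lemma A.2.** *Let $\Phi$ be an array with entries $O(1)$. Suppose that one of its two index sets has $n^{O(1)}$ elements. Suppose that the other has $\delta$-nets of logarithmic size $\tilde O(n^2/\delta)$ for $n^{-O(1)}\le\delta\le1$, in the supremum distance induced by $\Phi$. Then, for $n^{-O(1)}\le\eta\le1$, the closed symmetric convex hull of the rows can be covered by $\exp\tilde O(n^2/\eta^2)$ balls of radius $\eta$ in the supremum norm.*

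*Proof.* Let $\Phi^{(l)}$ be obtained by moving each index in the set with the nets to a nearest point of its $2^{-l}$-net. Put
$$\Phi_0=\Phi^{(0)},\qquad\Phi_l=\Phi^{(l)}-\Phi^{(l-1)},\qquad l_0=\lceil\log_2(4/\eta)\rceil.$$
Then $\sum_{l\le l_0}\Phi_l$ is within $\eta/4$ of $\Phi$, and $\Phi_l=O(2^{-l})$. The array $\Phi_l$ has at most $e^{a_l}$ distinct rows and $e^{b_l}$ distinct columns, where $a_l,b_l\ge1$. One of these two numbers is $O(\log n)$ and the other is $\tilde O(2^ln^2)$.

Take a finite combination of rows with coefficients $\lambda_i$ satisfying $\sum_i|\lambda_i|\le1$. A sample is row $i$ of $\Phi_l$, multiplied by $\operatorname{sign}\lambda_i$, with probability $|\lambda_i|$. It is zero with the remaining probability. Draw
$$m_l=\big\lceil C\,b_l\,4^{-l}(l_0+1)^2\eta^{-2}\big\rceil$$
independent samples. By Hoeffding's inequality and a union bound over distinct columns, some outcome has an average within $\eta/(2l_0+2)$ of its expectation in every column.

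Summing these averages over $l$ approximates the original combination within $3\eta/4$. The logarithm of the number of possible sums is
$$O\Big(\sum_{l\le l_0}m_la_l\Big)=\tilde O\Big(\sum_{l\le l_0}\big(2^{-l}n^2\eta^{-2}+2^ln^2\big)\Big)=\tilde O(n^2/\eta^2).$$
The balls of radius $\eta$ around these sums also cover the closure. ∎
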